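# Impromptu repair of a spanning tree without randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** King, Kutten and Thorup call an algorithm for a dynamic network *impromptu* if, between updates, a node keeps only its incident edges and a mark on those in the tree. They repair a spanning forest in this way with $O(n)$ expected messages, using randomness. The known deterministic algorithms with $o(m)$ messages keep additional data between updates. We ask whether one of these two resources is necessary, and show that neither is.

We work in the CONGEST model, where each node knows $n$ and the $O(\log n)$-bit IDs of its neighbors. Edges are inserted and deleted one at a time, starting from an edgeless network. We give two deterministic impromptu algorithms that maintain a spanning forest. The first, for synchronous networks, uses $\tilde O(n)$ amortized messages and $\tilde O(n)$ worst-case rounds per update. Its message bound is optimal up to polylogarithmic factors. The second, for asynchronous networks, uses $\tilde O(n^{3/2})$ messages per update in the worst case.

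Both algorithms store a data structure in the *choice* of the spanning forest. They therefore repair only forests that they produced themselves, and they do not apply to minimum spanning trees.

## 1 Introduction

When an edge of a spanning tree fails, the network must find a replacement or establish that there is none. With $n$ nodes and $m$ edges, trying every edge costs $\Theta(m)$ messages.

Two ways of avoiding this cost are known. Awerbuch, Cidon and Kutten [2] use $O(n)$ amortized messages per update, deterministically, by keeping copies of the tree at the nodes. King, Kutten and Thorup [8] keep nothing between updates and use $O(n)$ expected messages, with a small probability of error. They conclude that coin tosses can take the place of history.

Can an algorithm do without both? One might expect not. The test for an outgoing edge in [8] is a graph sketch, and deterministic connectivity sketches need polynomial length [11]. We show that it can.

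**The model.** The network is a simple graph on a fixed set of at most $n$ nodes with distinct $O(\log n)$-bit IDs. A message has $O(\log n)$ bits. The marked edges must form a spanning forest, that is, a spanning tree of each component. Initially there are no edges.

An update inserts or deletes one edge, and both endpoints are notified at once. A deleted edge can carry no further messages. The next update arrives after the repair has ended.

An algorithm is *impromptu* if each node erases its working memory at the end of the repair. The node then knows only $n$, its own ID, its neighbors' IDs, and which of its edges are marked. The notation $\tilde O$ hides factors polylogarithmic in $n$.

**Theorem 1.1.** *In a synchronous network, a deterministic impromptu algorithm maintains a spanning forest with $\tilde O(tn)$ messages in total over any $t$ updates, starting from the edgeless network. Every repair takes $\tilde O(n)$ rounds.*

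**Theorem 1.2.** *In an asynchronous network, a deterministic impromptu algorithm maintains a spanning forest with $\tilde O(n^{3/2})$ messages and time per update in the worst case, starting from the edgeless network.*

To our knowledge, no deterministic impromptu algorithm was known to beat $\Theta(m)$ messages by a polynomial factor, either asynchronously or in polynomially many rounds. The message bound of Theorem 1.1 is nearly optimal. On a cycle, an adversary can repeatedly delete and reinsert the edge opposite the unmarked one, and each deletion forces $\Omega(n)$ messages.

We give up three features of [8]. Our algorithms cannot repair an arbitrary spanning forest. They may change many tree edges in one repair. Their working memory *during* a repair is polynomial rather than logarithmic. Local computation takes polynomial time.

**The idea.** Where the graph is sparse, we can afford to try every edge. Where it is dense, it has many spanning trees, and the choice among them can hold information. We group the nodes of the dense parts into *blocks* and give each block $b$ bits of storage. Three procedures, each using $\tilde O(nb)$ messages, manage this storage.

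- *Write* marks a spanning forest that encodes the data of all blocks.
- *Read* recovers the data after an update, losing only $\tilde O(1)$ blocks.
- *Rebuild* adapts the blocks to the new graph, replacing only $\tilde O(1)$ of them.

The main difficulty lies in Read. The code depends on the graph, and the graph has just changed. Moreover, each half of a broken tree must read its data without knowing whether it can still reach the other half.

**Other previous work**

*Dynamic networks.* The deterministic algorithms of [2] and of Kutten and Porat [9] are not impromptu. Unlike ours, they handle overlapping updates.

*Sketches and bounded memory.* For deterministic one-round connectivity sketches, Robinson and Tan [11] prove a lower bound of $\Omega(n^{1/3})$ bits, and Holm and Lolck [6] an upper bound of $n/3+O(\log n)$ bits. Aryanfard et al. [1] study sequential dynamic connectivity with bounded writable memory and oracle access to the graph. They remark that state outside the workspace might be used as storage.

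*Similar techniques.* Encoding bits in arbitrary choices is the principle of implicit data structures, such as Munro's dictionary [10]. Section 4 keeps a table of adjacencies between pieces of an Euler tour, an idea from Kejlberg-Rasmussen et al. [7] with roots in Frederickson [3]. Section 5 adapts the levels of Holm, de Lichtenberg and Thorup [5]. We cannot store a level for each edge, so we assign levels to blocks.

**Definitions and organization**

As in [8], the *number* of an edge is the pair of its endpoints' IDs, smaller first. Let $L=\lceil\log_2 n\rceil$. A node *scans* by sending a message over each of its edges and collecting the replies.

The *cost* of a procedure bounds both its messages and its time. A broadcast-and-echo on a tree, or a token walking around it, costs $O(n)$ per word carried. Messages are acknowledged, and consecutive steps are separated by a broadcast-and-echo.

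We use one outside result [4]. Given a subgraph with $m'$ edges, known to their endpoints and with distinct $O(\log n)$-bit weights, its minimum spanning forest can be found deterministically and asynchronously with $O(m'+n\log n)$ messages.

Section 2 finds the choices that will hold information. Section 3 gives Write, Read and Rebuild, all of which are asynchronous. Sections 4 and 5 prove Theorems 1.2 and 1.1, respectively.

## 2 Switches

### 2.1 A stable sparse subgraph

Let $d=28$ and $R=2dL$. We *peel* a copy of the graph $G$ in $R$ passes. In each pass the nodes take turns in order of ID. At its turn, a node removes its remaining edge of smallest number, if it has one.

The *rank* of an edge is the pass in which it is removed, or $R+1$ if it survives. A node is *deep* if it has an edge of rank $R+1$. The nodes that are not deep have total degree at most $2Rn$.

One edge is *better* than another if it has higher rank, or equal rank and smaller number. Each node *selects* its $d$ best edges, or all its edges if it has fewer. Let $H$ be the graph of selected edges.

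The *threshold* of a node is the rank and number of its $d$-th best edge. A node with fewer than $d$ edges has a threshold worse than every edge. Order the nodes by threshold, best first, breaking ties by ID. The later endpoint of an edge of $H$ is its *owner*, and the earlier one is its *head*.

Two edges owned by $v$ are in the same *class* if their heads are connected by edges whose owners precede $v$.

**Lemma 1.** *(a) Every edge of $H$ is selected by its owner. Hence a node owns at most $d$ edges.*

*(b) Any choice of one edge from every class is a spanning forest of $H$. In this forest, the path from the owner of an edge $g\in H$ to its head begins with the edge chosen from the class of $g$.*

*Proof.* (a) The head's threshold is at least as good as the owner's. So if the head selects the edge, the owner does too.

(b) Use induction along the node order. The edges owned by nodes before $v$ do not touch $v$, and the chosen ones form a spanning forest of them. The chosen edges of $v$ join it once to each component of this forest that contains one of its heads. ∎

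**Lemma 2.** *Let $G$ and $G'$ differ in one edge. Then at most $R$ other edges differ in rank. All but $O(L)$ nodes have the same selected edges, owned edges and classes in both graphs, and are deep in both or in neither.*

*Proof.* Peel the two graphs side by side. At every moment, the larger graph has the same remaining edges as the smaller one, plus at most one edge $f$. Indeed, a turn acts identically on both graphs unless it removes $f$. In that case the edge removed from the smaller graph, if any, becomes the new $f$. An edge whose ranks differ is $f$ at the end of some pass. This proves the first claim.

Call the endpoints of these edges and of the updated edge *changed*. The other nodes keep the ranks of all their edges. Consider an edge that no changed node selects in either graph. If neither endpoint is changed, its membership in $H$ and its owner are the same in both graphs. If one endpoint is changed, the edge is in $H$ exactly when the other endpoint selects it, and by Lemma 1(a) that endpoint then owns it. So the set $Q$ of unchanged nodes that keep their owned edges omits only $O(L)$ nodes.

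Let $H_0$ consist of the edges owned by $Q$, and define classes within $H_0$ by the same rule. These classes are the same for $G$ and $G'$. For $v\in Q$ they refine the classes of $v$ in $H$.

Let $k_0(v)$ and $k(v)$ be the numbers of classes of $v$ in $H_0$ and in $H$. By the proof of Lemma 1(b), $\sum k_0(v)$ and $\sum k(v)$ are the sizes of spanning forests of $H_0$ and $H$. The first is at most the second, so
$$\sum_{v\in Q}\bigl(k_0(v)-k(v)\bigr)\le\sum_{v\notin Q}k(v)=O(L).$$
Thus all but $O(L)$ nodes have the same classes in $H$ as in $H_0$. The same holds for $G'$. ∎

**Computing the selection.** At its turn, $v$ goes through its edges by number, starting where it last stopped. It asks the other endpoint whether it removed the edge at an earlier turn, and in which pass. It removes the first edge for which the answer is no. A node answers once it has finished its own earlier turns, so there is no deadlock.

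After pass $R$, node $v$ keeps asking until it has seen $d$ edges of rank $R+1$ or has run out of edges. It now knows its selected edges, and it has sent a question over each of them. Every question concerns a removed edge or one of these $d$ edges, so the cost is $O(nL)$.

### 2.2 Base forests

List each class by edge number as $g_0,g_1,g_2,\dots$ and form the *pairs* $(g_1,g_2),(g_3,g_4),\dots$. One edge may be left over. The *anchor* of a pair is the head of its first edge.

A *base forest* is a spanning forest $F$ of $G$ with exactly one edge from each class. This edge is either $g_0$, in which case the class is *idle*, or the first edge of a pair, in which case that pair is a *switch*. We also require:

- **(F1)** Every node anchors an even number of switches.
- **(F2)** No node anchors pairs from two different idle classes.

To *flip* a switch is to replace its first edge by its second. By Lemma 1(b), flipping any set of switches yields another spanning forest of $G$.

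The next lemma shows that there are many switches close to any set of deep nodes. In a *selected walk*, each step leaves a node along an edge which that node selects.

**Lemma 3.** *Let $Z$ be a nonempty set of deep nodes, and let $U$ be a set of at most $|Z|/8$ nodes. Some selected walk of at most $2L$ steps leads from $Z$ to the owner of a switch and avoids $U$.*

*Proof.* Let $W_i$ be the set of nodes reached from $Z$ by selected walks of at most $i$ steps that avoid $U$. Then $W_0\neq\emptyset$ and $|W_i|\ge7|U|$. Suppose that no node of $W_{2L}$ owns a switch, and fix $i\le2L-2$.

A node with an edge of rank $r$ removed an edge in each earlier pass. If $r\ge d$, it therefore selects $d$ edges, all of rank above $r-d$. By induction, every node of $W_i$ has an edge of rank at least $R+1-id$ and selects $d$ edges. So $W_i$ selects at least $d|W_i|/2$ distinct edges. At most $d|U|$ of them are owned by $U$, and the rest are owned by $W_{i+1}$.

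All edges owned by $W_{i+1}$ lie inside $Y=W_{i+2}\cup U$, and their classes are idle. There are at most $|Y|$ such classes, since each contributes an edge to a forest on $Y$. They contain at most $|Y|$ pairs, since by (F2) the anchors are distinct. A class with $p$ pairs has at most $2+2p$ edges, so $W_{i+1}$ owns at most $4|Y|$ edges. Hence
$$14|W_i|\le4|W_{i+2}|+32|U|\le4|W_{i+2}|+\tfrac{32}{7}|W_i|.$$
This gives $|W_{i+2}|>2|W_i|$. So $|W_{2L}|>2^L\ge n$, a contradiction. ∎

## 3 Storing data in the tree

At each node, arrange in a circle a *home* position followed by the incident edges in order of number. A token moves around this circle. When it comes to an edge of $F$, it crosses the edge and continues from that edge's position at the other end. This is the Euler *tour* of a tree of $F$. It *lists* a node when it passes the node's home.

Fix $b\ge L^2$. A parameter $B=\Theta(bL)$ is defined below. In each component with at least $B$ deep nodes, the deep nodes are partitioned into *blocks*. A block has between $B$ and $2B-1$ nodes, which are consecutive among the deep nodes of the tour. The other components have no blocks.

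Blocks are numbered along the tour, and these numbers are their *addresses*. Each block has a *payload* of $b$ bits. A block communicates along its own stretch of the tour, so all blocks can aggregate values at a total cost of $O(n)$ per word.

### 3.1 Write

Each node orders the switches it anchors by the numbers of their first edges. Using (F1), it groups them into consecutive *couples*. We always flip exactly one switch of each couple, so that a couple holds one bit. The flip pattern $01$ stands for 0 and $10$ stands for 1. Taking the nodes in tour order, the flip patterns form the *raw text*, and the bits they stand for form the *text*.

The *record* of a block contains:

- its payload and address;
- a *route* of at most $2L+2$ nodes, starting at a node $z$ of the block;
- the numbers of nodes of the block before and after $z$.

Records are padded to a fixed length. The *codeword* of a record is $110$ followed by the bits of the record, with a 0 inserted after each. Let $\lambda=\Theta(b)$ be its length, and put
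$$P=(L+1)\lambda,\qquad B=8(4P+2L+1).$$

**Write** {on one component; if it has no blocks, only Step 3 is needed}

1. Cut the sequence of couples into *pages* of between $P$ and $2P-1$ couples. Give each page $L+1$ slots of $\lambda$ consecutive couples.
2. For $j=1,\dots,L+1$, set $U\leftarrow\emptyset$ and let each block that has no slot do the following in turn.
   - (a) Look for a selected walk of at most $2L$ steps, avoiding $U$, from a node of the block to the owner of a switch.
   - (b) If there is one, take slot $j$ of the page containing that switch. The block's route is the walk followed by the switch's anchor. Add to $U$ the nodes of the walk and the owners of all switches in the page.
3. Put each block's codeword in its slot, and 0 in all other couples. Mark the forest obtained from $F$ by the resulting flips.

**Lemma 4.** *Write gives every block its own slot and costs $\tilde O(nb)$. Every route is a selected walk, and every edge lies on $O(L)$ routes.*

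*Proof.* Suppose the component has at least $B$ deep nodes. Applying Lemma 3 with $U$ the set of its switch owners shows that it has more than $B/8>4P$ switches. So Step 1 is possible. No slot is taken twice, because the owners of a used page are put in $U$.

Suppose that iteration $j$ serves $k$ blocks and leaves $k'>0$ unserved. At its end, $|U|\le kB/8$. If $k'\ge k$, Lemma 3 gives a walk from an unserved block that avoids $U$. That block would have found it, since $U$ only grows. So $k'<k$, and $L+1$ iterations serve all blocks.

The last step of a route is selected, by Lemma 1(a). The walks of one iteration are node-disjoint, so at most two of its routes use any given edge.

To find the walks, run depth-first search on the states (node, number of steps left). A state that fails will fail for the rest of the iteration, and the nodes of a successful walk enter $U$. So each of the $O(nL)$ states is expanded at most once per iteration. Within an iteration, the remaining work carries $O(b)$ bits along each route and along the stretch of each page and block. ∎

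Between updates, the marked forest is always an output of Write.

### 3.2 Read

Let the update of $e=\{x,y\}$ change $G$ into $G'$. Let $T$ be the old marked forest and $F$ its base forest. A *side* is the node set of a tree of $T-e$ containing $x$ or $y$. There are one or two sides.

Read runs on a *region* $S$, which is of one of two kinds:

- a single side, after the deletion of a marked edge;
- the union of the sides, together with a known edge of $G'$ joining them if there are two.

An initial broadcast tells the nodes of $S$ their region and $e$. A node outside $S$ answers any message from $S$ with "outside". When this happens, Read finishes the current step and returns the edge that leaves $S$. In Step 1, such an answer is meanwhile treated as "not removed".

**Read($S$)**

1. Compute the selection. After an insertion, do this once, ignoring $e$. After a deletion, make three runs on $G'$. The first is the ordinary one. In the second, $x$ skips the first turn at which it has no remaining edge numbered below $e$. In the third, $y$ does so instead.
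2. A node is *doubtful* if it is $x$ or $y$, or if its selected edges or their ranks differ between runs. A node is *suspect* if it is doubtful, or if it selects an edge that a doubtful node selects in some run. Let $D$ consist of $e$ and all edges selected in some run by suspects in $S$. Inform the endpoints of these edges.
3. Each non-suspect determines its classes in $G$, its switches, and which switches are flipped. It reports this to the heads of its edges.
4. One at a time, let each node scan that is incident with $D$, or that has heard of unequal numbers of flipped and unflipped switches anchored at it. Stop as soon as an edge leaves $S$.
5. Cut the tour of $F$ at each position occupied by an edge of $D$. Also cut the raw text of each node at the places where its edges in $D$ would fall in the order. Pass tokens both ways along the pieces, so that each anchor sees the $4P$ raw bits on either side of its own, up to the nearest cuts.
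6. An anchor that sees the raw form of a codeword whose route ends at itself sends the record back along the route, unless the route uses $e$. From $z$, a token follows the tour in both directions and counts off the nodes of the block. The block is *recovered* if the token meets no cut and lists no suspect.

Call a node of $S$ *loose* if it is in no recovered block and is either suspect or deep in $G$.

**Proof of correctness**

**Lemma 5.** *Read($S$) costs $\tilde O(nb)$ and changes no marks. Either it returns an edge of $G'$ leaving $S$, or all of the following hold.*

1. *There are $O(L)$ suspects. Every other node of $S$ knows its classes in $G$ and their edges in $F$.*
2. *Every recovered block is a true block with its true payload. It lies in $S$ and contains neither $x$ nor $y$.*
3. *All but $O(L^2)$ of the blocks meeting $S$ are recovered. Their addresses form $\tilde O(1)$ intervals.*
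4. *There are $\tilde O(b)$ loose nodes. The nodes of $S$ outside recovered blocks have total degree $\tilde O(nb)$.*

*Proof.* *Steps 1 and 2.* If no question leaves $S$, induction on the turns shows that each run gives the same results in $S$ as it would on the whole graph.

After a deletion, one of the three runs reproduces the ranks in $G$ of all edges but $e$. It is the first if peeling $G$ does not remove $e$, the second if $x$ removes it, and the third if $y$ does. Skipping a turn leaves at most one extra edge. So, as in Lemma 2, the runs differ in $O(R)$ ranks. There are thus $O(L)$ suspects, and $|D|=O(L)$.

Every edge other than $e$ that a node of $S$ selects in $G$ is selected by that node in some run. In particular, it stays inside $S$.

*Step 3.* A non-suspect $v$ knows its selected edges in $G$ and whether it is deep. It also knows which of these edges $\{v,u\}$ it owns. If $u$ is not doubtful, they compare thresholds. If $u$ is doubtful, then $u$ does not select the edge, so $v$ owns it.

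By Lemma 1(b), two edges of $v$ are in the same class exactly when the paths in $T$ from $v$ to their heads begin with the same edge. To test this, root the side of $x$ at $x$, and the other side, if any, at $y$. Label the nodes by depth-first intervals. The path begins with the edge to a child if that child's subtree contains the head, and with the parent edge otherwise. The position of the marked edge in each class then shows whether the class is idle, has an unflipped switch, or has a flipped one.

Now take an edge inside $S$ that is not in $D$. If it is in $H$, its owner is a non-suspect, who reports whether it is in $F$. Otherwise it is in $F$ exactly when it is marked.

*Step 4.* Let $u\in S$ have no edge in $D$. It hears of every switch it anchors, except those whose first edge leaves $S$. Such a first edge is unmarked, so the switch is flipped. Since exactly half of the switches anchored at $u$ are flipped, $u$ sees an imbalance exactly when it anchors such a switch. Its scan then finds an edge leaving $S$.

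So Step 4 makes $O(L)$ scans. If it finds nothing, no edge of $F$ other than $e$ leaves $S$. Every piece in Step 5 is then a true piece of the tour or of the raw text. Also, if $S$ is a single side, it is a side of $F-e$ and hence an interval of the tour.

*Steps 5 and 6.* In the raw text, two equal adjacent bits occur only across a boundary between couples. The raw form of a codeword begins $10\,10\,01$, so every occurrence of it is aligned with the couples. In the text, $11$ occurs only at the start of a true codeword. So every record found is true, which proves (2).

A block meeting $S$ can be lost in only three ways.

- Its stretch contains a cut or lists a suspect. This affects $O(L)$ blocks, and any other block meeting $S$ lies inside $S$.
- Its route uses $e$. This affects $O(L)$ blocks by Lemma 4. Any other route starting in $S$ stays in $S$, because it is a selected walk.
- Its page contains a cut. This affects $O(L)$ pages, with at most $L+1$ records each. Otherwise the anchor at the end of the route sees the whole page, which has fewer than $4P$ raw bits.

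This proves (3). A loose node is suspect, or lies in a lost block, or lies in one of at most two old components with fewer than $B$ deep nodes. The remaining nodes outside recovered blocks have total degree at most $2Rn$. This proves (4).

Steps 1–4 cost $\tilde O(n)$. Steps 5 and 6 carry $\tilde O(b)$ bits along the tour and the routes. ∎

When an insertion joins two components, we add a bit to the old addresses to keep them distinct.

### 3.3 Rebuild

Suppose that $S$ is a component of $G'$, and that Read has ended without returning an edge, either on $S$ or on each of its two sides. Let $H'$ be the graph of selected edges of $G'$.

**Rebuild($S$)**

1. Compute $H'$ and its classes.
2. A class that its owner knows to be a class of $G$ keeps its edge from $F$. All other classes start idle.
3. Each node that anchors an odd number of switches returns one of their classes to idle.
4. Visit the nodes in turn. While the current node anchors pairs in two different idle classes, make two such pairs switches.
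5. Extend the chosen class edges to a spanning tree, using edges of $T-e$ and the edge joining the sides. This gives the new base forest $F'$ on $S$.
6. *Keep* each recovered block whose nodes are still deep and consecutive, in the same order. The other deep nodes form gaps between kept blocks. After each nonempty gap of fewer than $B$ nodes, give up the next kept block. If $S$ has at least $B$ deep nodes, cut the resulting gaps into *new* blocks. Assign new addresses.

**Lemma 6.** *Rebuild costs $\tilde O(n)$ and produces a base forest with blocks. It discards $\tilde O(1)$ recovered blocks and creates $\tilde O(1)$ new ones. The map from old to new addresses of kept blocks can be made known to all nodes at cost $\tilde O(n)$.*

*Proof.* Weight the edges of $H'$ by the order of their owners, and then by number. The minimum spanning forest consists of the first edge of each class. Computing it and using depth-first labels, as in Read, gives the classes. Step 5 is another minimum spanning forest computation on $O(n)$ edges. The other steps take $\tilde O(1)$ token walks and messages per edge of $H'$.

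Steps 3 and 4 establish (F1) and (F2). Step 5 adds no edge of $H'$, since the class edges already span $H'$. So $F'$ is a base forest.

By Lemmas 2 and 5, all but $O(L)$ classes are carried over in Step 2. Hence Step 3 changes $O(L)$ classes. The idle classes that were carried over satisfy (F2) among themselves. So each action in Step 4 uses up one of the $O(L)$ other idle classes.

An edge added in Step 5 is the joining edge, or one of the $O(L)$ edges of $H\setminus H'$, or an edge of $T\setminus H\subseteq F$. Thus $|F'\setminus F|=O(L)$. Over the whole network the sizes of $F$ and $F'$ differ by at most one, so the two forests differ in $O(L)$ edges.

Consider the map that sends each deep node to the next deep node on the tour. Adding or removing one forest edge, or one deep node, changes this map at $O(1)$ nodes. So it changes at $O(L)$ nodes in all. With Lemma 5, this leaves $\tilde O(1)$ discarded blocks and $\tilde O(1)$ gaps, which contain $\tilde O(B)$ nodes in total. It also shows that the kept blocks form $\tilde O(1)$ runs, on each of which the address shifts by a constant. These runs and shifts are broadcast. ∎

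## 4 Asynchronous repair

Take $b=\Theta(\sqrt n\,L)$, so that a component has at most $n/B\le\sqrt n$ blocks. For blocks $\alpha$ and $\beta$, let $M(\alpha,\beta)$ be the number of adjacent pairs $(u,v)\in\alpha\times\beta$. The payload of $\alpha$ lists $M(\alpha,\beta)$ for every block $\beta$ of its component, including $\alpha$ itself.

**FindEdge($S$)** {on one side; returns as soon as a step finds an edge leaving $S$}

1. Run Read($S$) and broadcast the addresses of the recovered blocks.
2. Every node of $S$ outside the recovered blocks scans. Let $r(\alpha)$ be the number of these messages received by block $\alpha$.
3. Each recovered block $\alpha$ computes
$$\sum_{v\in\alpha}\deg(v)-\sum_{\beta\text{ recovered}}M(\alpha,\beta)-r(\alpha).$$
4. If some value is positive, the nodes of one such block scan. Otherwise return $\emptyset$.

**Lemma 7.** *FindEdge($S$) costs $\tilde O(n^{3/2})$. It returns an edge leaving $S$ if there is one, and $\emptyset$ otherwise.*

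*Proof.* Step 2 detects a leaving edge at any node outside the recovered blocks. No recovered block contains $x$ or $y$, so their table entries are still correct in $G'$. The value in Step 3 is therefore exactly the number of edges from $\alpha$ that leave $S$. By Lemma 5, every step costs $\tilde O(nb)$. ∎

**Proof of Theorem 1.2.** Let $x$ be the endpoint of the updated edge with smaller ID.

*Insertion, or deletion of an unmarked edge.* Node $x$ starts Read on the union of the sides, followed by Rebuild. Kept blocks translate their entries for other kept blocks to the new addresses. Entries between kept blocks of formerly different components are zero. The new blocks scan one at a time, which determines their rows and columns of $M$. Write and a final broadcast to erase memory complete the repair.

*Deletion of a marked edge.* Each endpoint starts FindEdge on its own side. A node delays its replies until it has received its side's initial broadcast. By Lemma 7, both sides find an edge or neither does.

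If neither does, each side is a component of $G'$ and continues from Rebuild as above. No message from the other side can reach it, so it can safely erase its memory.

If both do, the side of $y$ reports to $x$ over the edge it found and then waits, still answering messages. When $x$ has this report and its own FindEdge has ended, it handles the union of the sides as in the first case. The marks are still unchanged at that point.

Each case costs $\tilde O(nb)=\tilde O(n^{3/2})$. ∎

## 5 Synchronous repair with nearly linear communication

Now take $b=\Theta(L^2)$. A block has $\tilde O(1)$ nodes, so all of them can scan at cost $\tilde O(n)$. There is no longer room for the table $M$.

### 5.1 Levels and clusters

Each block has a *level* in $\{0,\dots,L\}$. For each $i$, every component has a family of disjoint sets of blocks of level at least $i$, called *$i$-clusters*. Two blocks are *neighbors* if an edge joins them. We maintain:

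- **(I1)** An $i$-cluster has at most $n/2^i$ blocks. For $j>i$, a $j$-cluster that meets an $i$-cluster is contained in it.
- **(I2)** Every block of level $i$ lies in an $i$-cluster that contains all its neighbors of level at least $i$.

Deleting blocks preserves both invariants.

Let $c_i(\beta)$ be the number of edges from $\beta$ to other blocks of level $i$. A member $\beta$ of an $i$-cluster is *active* in it if $\beta$ has level $i$ or $c_i(\beta)>0$.

An $i$-cluster is named by the address of its *leader*, which is a member of level $i$. The leader holds the *census*, which is the number of active members. To *refresh* a cluster is to choose a leader, recompute the census and inform the members. If there is no member of level $i$, the cluster is dissolved instead, which preserves the invariants. A refresh costs $O(n)$.

A payload holds the block's level, its counters $c_i$, the names of its clusters, and the census if the block is a leader. This is $O(L^2)$ bits.

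### 5.2 Correcting the counters

After Read, the counters still include edges to lost blocks, whose levels are unknown. We remove these contributions as follows.

**Lemma 8.** *Suppose Read has recovered blocks on $S$. If $S$ is a single side, suppose also that Read has done so on the other side, and that every edge between the sides joins two recovered blocks. At cost $\tilde O(n)$, we can either find an edge leaving $S$ or correct the counters in $S$ so that they count only edges to recovered blocks.*

*Proof.* The set $\Lambda$ of loose nodes in $S$ has size $\tilde O(1)$. These nodes scan. Each recovered block $\beta$ thereby learns the vector $a_\beta$, indexed by $\Lambda$, of its numbers of edges to each of them.

Let $\chi_i$ be the indicator vector of the loose nodes that were in blocks of level $i$. The stored counter $c_i(\beta)$ exceeds the desired value by exactly $\langle a_\beta,\chi_i\rangle$.

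Work modulo a prime between $n^2$ and $2n^2$. With at most $|\Lambda|+1$ broadcast-and-echoes, greedily choose blocks whose vectors form a basis for the span of all the $a_\beta$. These $\tilde O(1)$ blocks scan. If none of their edges leaves $S$, they learn their correct counters, and hence $\langle a_\beta,\chi_i\rangle$ for every $i$. Broadcast the basis and these values. By linearity, every other block can compute its own excess. ∎

### 5.3 Searching for a replacement

An $i$-cluster is *torn* for a region if the region has recovered some, but not all, of the blocks that were active in it when it was written.

Torn clusters can be found from the payloads as they were read. For an address $a$, let $s(a)$ be the number of the region's recovered blocks that were active in the $i$-cluster named $a$. If the region has recovered that cluster's leader, give $a$ the weight "census minus $s(a)$". Otherwise give it the weight $s(a)$. Weights are nonnegative, and the positive ones are exactly the names of the torn clusters.

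By Lemma 5(3), all blocks can be told which addresses were recovered. The total weight of an interval of addresses is then a sum of values known to individual blocks. Descend through the dyadic intervals, retaining at each depth the first $k$ of positive weight. This finds the first $k$ torn clusters using $O(kL)$ sums.

The operation **Separate($i$)** refreshes the region's part of each torn $i$-cluster as a cluster of its own. After that, any block whose $i$-leader is not a recovered block of the region leaves its $i$-cluster.

When a marked edge is deleted, both sides run the following procedure in lockstep. Each step, and each stage of Step 4, has a fixed allowance of $\tilde O(n)$ rounds, counted from the deletion. A side that finds a leaving edge completes the step or stage and alerts the other side over that edge within the allowance. Both sides then stop.

**Search($S$)**

1. Run Read($S$).
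2. Every node of $S$ outside the recovered blocks scans.
3. Correct the counters. From here on, only recovered blocks are considered.
4. For $i=L,L-1,\dots,0$, run the following stage for $k=1,2,4,\dots,2^{L+1}$, and then run Separate($i$).
   - (a) Find the first $k$ torn $i$-clusters, or all of them if there are fewer. For each such cluster $C$, call the part $C\cap S$ *small* if it has at most $n/2^{i+1}$ blocks.
   - (b) Choose $k$ blocks of level $i$ from the small parts, or all of them if there are fewer, and let them scan. *Push* each one that has no edge leaving $S$ to level $i+1$, and update its neighbors' counters.
   - (c) In each part where a push took place, make all blocks of level above $i$ into one $(i+1)$-cluster, replacing their old ones. Refresh it.
   - (d) If some small part has no block of level $i$ but has a block with $c_i>0$, let one such block scan.
   - (e) If (a) found fewer than $k$ clusters and (b) chose fewer than $k$ blocks, sit out the remaining stages for this $i$.
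5. Return $\emptyset$.

**Proof of correctness**

**Lemma 9.** *Search preserves (I1) and (I2) on the recovered blocks of the two sides together. It finds an edge between the sides if there is one.*

*Proof.* If Step 2 finds nothing on either side, every edge between the sides joins two recovered blocks. So Lemma 8 applies in Step 3. We prove by downward induction that the following holds when iteration $i$ begins:

(∗) No edge between the sides joins two blocks of level above $i$, and for $j>i$ every $j$-cluster lies within one side.

For $i=L$ this is trivial. It remains true throughout iteration $i$, because a pushed block has no edge to the other side and each new cluster lies within one side.

Consider a cluster $N\subseteq C\cap S$ formed in (c). It obeys the size bound because the part is small. For $j>i$, any $j$-cluster meeting $N$ lies in $C$ by (I1) and in $S$ by (∗), so it lies in $N$. For $j\le i$, any $j$-cluster meeting $N$ contains $C$. Hence (I1) is preserved.

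The neighbors of a pushed block that have level at least $i$ lie in $C\cap S$. Those of level above $i$ therefore lie in $N$. The pushed block also remains in $C$. Hence (I2) is preserved.

A scan in (d) always finds a leaving edge. The scanning block has a neighbor of level $i$. By (I2) this neighbor is in $C$, and so it is not in $S$.

Suppose that an edge between the sides joins a block $\alpha$ of level $i$ to a block $\beta$ of level at least $i$. By (I2), both are active in one $i$-cluster $C$. They were also active when $C$ was written, since no block has yet entered level $i$ during this repair. So $C$ is torn for both sides. By (I1), one of its two parts is small.

By the last stage, every block of level $i$ in that part has scanned. If none found a leaving edge, all were pushed. The part then contains $\beta$, and $c_i(\beta)>0$ because $\alpha$ is never pushed. So (d) finds an edge.

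Thus, if iteration $i$ finds nothing, no edge between the sides joins two blocks of level at least $i$. We may then split every $i$-cluster by side and dissolve the parts that have no block of level $i$. This is what Separate($i$) does, and it establishes (∗) for $i-1$. After iteration 0, no edge joins the sides. ∎

**Lemma 10.** *Search takes $\tilde O(n)$ rounds. If it makes $p$ pushes, it uses $\tilde O((p+1)n)$ messages.*

*Proof.* A stage consists of $O(k)$ scans by blocks, $\tilde O(1)$ aggregations within blocks, and $O(L)$ batches of $O(k)$ broadcast-and-echoes. The scans run in parallel. By pipelining, a batch takes $O(n+k)$ rounds. As $k=O(n)$, a stage takes $\tilde O(n)$ rounds and $\tilde O(kn)$ messages. Separate($i$) obeys the same bounds, with the last $k$ used by that side.

It now suffices to prove this claim: if some side performs the stage with parameter $2k$ in iteration $i$, then that iteration has already made at least $k-\tilde O(1)$ pushes.

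The stage with parameter $k$ found no edge. If either side chose $k$ blocks in (b), all of them were pushed, and the claim holds. Otherwise both sides pushed all blocks of level $i$ in the small parts they listed, and by (e) some side listed $k$ clusters.

Call an $i$-cluster *intact* if all its blocks were recovered. By Lemma 5, only $\tilde O(1)$ clusters are not intact. An intact cluster is torn for both sides or for neither. So at least $k-\tilde O(1)$ intact clusters appear on both lists.

Each of these has a small part, which contains a block that was active when written. By (I2), losing a block of level $i$ affects activity only in its own $i$-cluster. So that block was still active when iteration $i$ began. If the part had contained no block of level $i$, then (d) would have found an edge. Hence a push took place in it. ∎

### 5.4 Completing the repair

**Proof of Theorem 1.1.** After the deletion of a marked edge, run Search. If it finds an edge in Steps 1–3, discard its work, run Read on the union of the sides, and correct the counters. For any other update, run Read on the union of the sides directly and correct the counters.

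In every case we now have one or two components of $G'$. Their recovered blocks have correct counters and satisfy (I1) and (I2).

Next we correct the leaders and censuses. If Search returned $\emptyset$, they are already correct. Otherwise, let $i^*$ be the iteration in which Search stopped, or $L$ if Step 4 was not entered. Leaders and censuses are correct above level $i^*$.

Run Separate($i$) on the whole component for each $i\le i^*$. Only $\tilde O(1)$ clusters are torn for the whole component, since each has lost a block. Also refresh the $i^*$-clusters in which a push took place. With pipelining, this stays within the bounds of Lemma 10.

Finally, each component does the following, at cost $\tilde O(n)$ by Lemmas 4 and 6.

1. Run Rebuild.
2. The discarded blocks scan and announce their levels, and their neighbors reduce their counters. Refresh the clusters that contained these blocks. Translate all names to the new addresses.
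3. Give the new blocks level 0. They scan, which sets their counters and updates those of their neighbors.
4. Make all blocks of the component into a single 0-cluster, and refresh it. This ensures (I2) for the new blocks.
5. Run Write and erase all working memory.

A repair with $p$ pushes thus takes $\tilde O(n)$ rounds and $\tilde O((p+1)n)$ messages. Each update creates $\tilde O(1)$ blocks. The level of a block never decreases, so a block is pushed at most $L$ times. Starting from the edgeless network, $t$ updates therefore make $\tilde O(t)$ pushes and use $\tilde O(tn)$ messages. ∎

## 6 Open problems and conclusions

A spanning forest can be maintained with far fewer than $m$ messages per update in dense networks, with neither randomness nor auxiliary storage. The marks, which every impromptu algorithm keeps, can carry enough history. In particular, a lower bound of $n^{1+\Omega(1)}$ amortized messages for synchronous deterministic impromptu repair would have to restrict which forest is maintained or how the repair is done.

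Several questions remain.

- Can $\tilde O(n)$ messages be achieved asynchronously, or in the worst case? Search relies on synchrony, because a side learns from silence that the other side has found nothing.
- Can a repair change only $\tilde O(1)$ marks, or use only $\tilde O(1)$ working memory per node?
- With distinct weights the minimum spanning tree is unique, so it can store nothing. What does its deterministic impromptu repair cost?
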